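# OVERRELAXATION AFTER PROJECTION IN ITERATIVE METHODS FOR SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's general algorithm for the symmetric linear complementarity problem $Mx+q\ge0$, $x\ge0$, $x^T(Mx+q)=0$ applies a relaxation factor $\lambda\le1$ after projection. We extend its convergence theorems to an explicit range of fixed factors $\lambda>1$, for which the iterates may leave the nonnegative orthant. In this range, for any symmetric $M$, the iterates either converge linearly to a solution or tend to infinity in norm. They converge whenever the associated quadratic function is bounded below on the orthant. The splittings may be nonsymmetric and may change at every iteration.

For positive semidefinite $M$ the range includes $1\le\lambda<1+\gamma/\beta$, where $\gamma$ is the constant in Mangasarian's positivity condition and $\beta$ bounds the norms of the matrices in that condition. Over general, not necessarily triangular, splittings this bound cannot be raised for any value of $\gamma/\beta$. For the projected Jacobi method we determine the exact parameter region with $\lambda\ge1$. For projected SOR on solvable positive semidefinite problems of order $n$ with positive diagonal, with the product of the two relaxation factors fixed in $(0,2)$, the admissible excess $\lambda-1$ is of order $1/n$ in the worst case.

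## 1. INTRODUCTION

Given a real symmetric $n\times n$ matrix $M$ and a vector $q\in R^n$, the symmetric linear complementarity problem asks for an $x\in R^n$ with

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0. \tag{1}$$

Mangasarian [11] treated the projected Jacobi, successive overrelaxation (SOR) [3] and symmetric SOR methods as cases of the iteration

$$x^{i+1}=\lambda\big(x^i-\omega E^i(Mx^i+q+K^i(x^{i+1}-x^i))\big)_++(1-\lambda)x^i, \tag{2}$$

where $\omega>0$, each $E^i$ is a positive diagonal matrix, and $K^i\in R^{n\times n}$. Put

$$B^i=(\lambda\omega E^i)^{-1}+K^i,\qquad C^i=B^i-\tfrac12M,\qquad f(x)=\tfrac12x^TMx+q^Tx. \tag{3}$$

He assumed that $x^0\ge0$, that $0<\lambda\le1$, that $E^i$, $(E^i)^{-1}$ and $K^i$ are bounded, and that for some $\gamma>0$

$$y^TC^iy\ge\gamma\|y\|^2\qquad\text{for all } i \text{ and } y. \tag{4}$$

He proved that every accumulation point then solves (1). He also proved that one exists if $M$ is strictly copositive, or if $M$ is copositive plus and $Mx+q>0$ for some $x$.

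These conclusions were later strengthened by Pang [13] and by Luo and Tseng [9,10]. In particular, [10] gives linear convergence of regular splitting methods whenever $f$ is bounded below on the orthant. All these arguments use nonnegative iterates. The restriction $\lambda\le1$ also appears in the nonsymmetric extension [1] and in the recent survey [7]. Longer steps have been admitted when they preserve nonnegativity [11, Remark 2], or when they are projected again and safeguarded [14].

The closest results we know for an unguarded $\lambda>1$ concern gradient projection, that is, $K^i=0$ and $E^i=I$. For solvable positive semidefinite problems, convergence is known if $\lambda<2-\omega\|M\|/2$. Condat, Kitahara, Contreras and Hirabayashi [2] proved it also for $\lambda<2$ and $\omega\|M\|\le1$. For short gradient steps on nonconvex problems, the forward-backward envelope [15] provides a merit function that is defined outside the feasible set. These results do not cover nonsymmetric splittings such as SOR.

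Our main result, Theorem 1, admits $\lambda>1$ for indefinite $M$ and for nonsymmetric, iteration-dependent splittings. Its hypothesis reduces at $\lambda=1$ to (4) and the boundedness of $\{C^i\}$. Corollary 1 gives linear convergence when $f$ is bounded below on the orthant. Corollary 2 makes the range of $\lambda$ explicit. If $M$ is positive semidefinite, (4) holds and $\|C^i\|\le\beta$, the range is

$$1\le\lambda<1+\gamma/\beta. \tag{5}$$

Theorem 2 shows that the upper bound is best possible when general matrices $K^i$ are allowed, as they are in [11].

Section 3 treats the classical methods. For projected Jacobi, Theorem 3 shows that $\lambda\le1$ can be replaced by $\lambda<2$ with no change in (4), and that both conditions are necessary. For projected SOR, Theorem 4 gives an admissible range, and Theorem 5 shows that in the worst case it must shrink like $1/n$. Our subject is the range of convergence. We do not claim that $\lambda>1$ makes the method faster.

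Several ideas are borrowed. The passage from descent to linear convergence follows [10]. Adding a quadratic in the last step to the objective, and writing the objective as a difference of convex functions, are devices used for inertial methods in [16]. Comparing each projected point with its predecessor is in the spirit of the "off-by-one" inequalities of [8]. Cycles with rotational symmetry serve as counterexamples for the heavy-ball method in [5], and cosine matrices serve as slow examples for linear SOR in [12].

We close this section with notation and two known results. The vector $x_+$ has components $\max\{0,x_j\}$, and $e$ is a vector of ones. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. For symmetric positive semidefinite $A$ we write $\|x\|_A^2=x^TAx$. Linear convergence means $\|x^i-\bar x\|\le c\rho^i$ for some $c$ and some $\rho<1$. A symmetric $M$ is copositive plus if $x\ge0$ implies $x^TMx\ge0$, with equality only when $Mx=0$. It is strictly copositive if equality holds only when $x=0$. Throughout,

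$$a=\lambda-1.$$

Hoffman's bound [6] states that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of its violations, the constant being independent of the point. Eaves' theorem [4] states that a quadratic function which is unbounded below on a polyhedron is unbounded below on some half-line in it.

## 2. THE GENERAL OVERRELAXED ALGORITHM

**Algorithm 1** Let $x^0\in R^n$, $\lambda\ge1$ and $\omega>0$, and let $\{x^i\}$ satisfy (2). We require symmetric matrices $H$ and $N$, with $H$ positive definite and both $N$ and $M+2N$ positive semidefinite, and numbers $\gamma>0$, $\beta\ge0$, such that for all $i$, $y$ and $z$

$$y^T(C^i-aN)y\ge\gamma\|y\|_H^2,\qquad |z^T(C^i-N)y|\le\beta\|z\|_H\|y\|_H,\qquad a\beta<\gamma. \tag{6}$$

**Remark 1** The matrices $H$ and $N$ enter only the analysis. For $\lambda=1$, condition (6) can be met exactly when $\{C^i\}$ is bounded and (4) holds for some positive constant. Condition (6) forces $\lambda<2$. Indeed, if $a\ge1$, its first two inequalities give $\gamma\le\beta\le a\beta$.

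**Remark 2** Iteration (2) is explicit when $K^i$ is strictly triangular. Otherwise it is an equation for $x^{i+1}$, and Theorem 1 applies to every sequence satisfying it.

**Theorem 1** *Let $M$ be symmetric, let $\{x^i\}$ be generated by Algorithm 1, and let $p^i\ge0$ be the projected point $(\cdots)_+$ in (2). Exactly one of the following holds.*

*(a) $\{x^i\}$ converges linearly to a solution of (1).*

*(b) $\|x^i\|\to\infty$ and $f(p^i)\to-\infty$.*

*In particular, if $\{x^i\}$ has an accumulation point, then that point solves (1) and the whole sequence converges to it linearly.*

The proof rests on two lemmas. The first does not use (6).

**Lemma 1** *Let $\lambda>0$. Given $x^i$ and $x^{i+1}$, put*

$$p^i=\frac{x^{i+1}+ax^i}{\lambda},\qquad w^i=Mx^i+q+B^i(x^{i+1}-x^i). \tag{7}$$

*Then (2) holds if and only if*

$$p^i\ge0,\qquad w^i\ge0,\qquad (p^i)^Tw^i=0, \tag{8}$$

*and in that case $p^i$ is the projected point. If the symmetric part of $B^i$ is positive definite, at most one $x^{i+1}$ satisfies (2).*

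**Proof** By (3) and (7), equation (2) is the same as $p^i=(p^i-\omega E^iw^i)_+$. Read componentwise, this is (8). If $(p,w)$ and $(p',w')$ are two solutions for the same $x^i$, then

$$0\ge(p-p')^T(w-w')=\lambda(p-p')^TB^i(p-p'),$$

which proves the last assertion. □

The usual proof that $f(x^i)$ decreases needs $x^i\ge0$. The next lemma supplies another decreasing quantity.

**Lemma 2** *For Algorithm 1 put $r^i=p^i-x^i$, $F=M+2N$, and*

$$P_0=\frac{a(1-a)}4F+a^2N,\qquad P=P_0+\frac{\lambda\gamma}2H,\qquad V_i=f(p^i)+\|r^i\|_P^2.$$

*Then $P$ and $P+\frac{a^2}2M$ are positive definite, and*

$$V_{i-1}-V_i\ge\frac{\lambda(\gamma-a\beta)}2\|r^i\|_H^2,\qquad i\ge1. \tag{9}$$

**Proof** By Remark 1, $0\le a<1$. Hence $P$ is positive definite, and so is

$$P+\frac{a^2}2M=\frac{a(1+a)}4F+\frac{\lambda\gamma}2H.$$

Write $y=r^i$ and $z=r^{i-1}$. Then

$$p^i=x^i+y,\qquad p^{i-1}=x^i-az,\qquad Mx^i+q=w^i-\lambda B^iy.$$

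Expanding $f$ about $x^i$ gives $f(p^{i-1})-f(p^i)=(w^i)^T(p^{i-1}-p^i)+Q$, where

$$Q=\lambda(y+az)^TB^iy+\frac{a^2}2z^TMz-\frac12y^TMy.$$

By (8), $(w^i)^T(p^{i-1}-p^i)\ge0$. In $Q$ substitute $B^i=(C^i-N)+\frac12F$ and $M=F-2N$. The terms containing $F$ are

$$\frac a2\|y\|_F^2+\frac{a\lambda}2z^TFy+\frac{a^2}2\|z\|_F^2=\frac{a\lambda}4\|y+z\|_F^2+\frac{a(1-a)}4\big(\|y\|_F^2-\|z\|_F^2\big).$$

The remaining terms are $\lambda(y+az)^T(C^i-N)y+\|y\|_N^2-a^2\|z\|_N^2$. Since $1=\lambda(1-a)+a^2$, we obtain the identity

$$Q=\lambda y^T(C^i-aN)y+\lambda a\,z^T(C^i-N)y+\frac{a\lambda}4\|y+z\|_F^2+\|y\|_{P_0}^2-\|z\|_{P_0}^2.$$

By (6), the sum of the first two terms is at least

$$\lambda\gamma\|y\|_H^2-\frac{\lambda a\beta}2\big(\|y\|_H^2+\|z\|_H^2\big)\ge\frac{\lambda(\gamma-a\beta)}2\|y\|_H^2+\frac{\lambda\gamma}2\big(\|y\|_H^2-\|z\|_H^2\big).$$

The third term is nonnegative, and (9) follows. □

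**Proof of Theorem 1** By Lemma 2, $\{V_i\}$ is nonincreasing. Suppose first that $V_i\to-\infty$. Then $f(p^i)\le V_i\to-\infty$. Since $p^i=x^{i+1}-ar^i$,

$$V_i=f(x^{i+1})-a(Mx^{i+1}+q)^Tr^i+(r^i)^T\Big(P+\frac{a^2}2M\Big)r^i.$$

The last matrix is positive definite, so $V_i$ is bounded below along any subsequence on which $x^{i+1}$ is bounded. There can be no such subsequence, and (b) holds.

Suppose now that $V_i$ decreases to a finite limit $\bar V$. By (9), $r^i\to0$. We adapt the error bound argument of [10]. The matrices $B^i$ are bounded by (6), so

$$w^i=Mp^i+q+h^i,\qquad h^i=(\lambda B^i-M)r^i,\qquad \|h^i\|\le c_1\|r^i\|.$$

Here and below, $c_1,c_2,\dots$ are positive constants independent of $i$. For $J\subset\{1,\dots,n\}$ and $h\in R^n$, let $X_J(h)$ be the set of $x$ satisfying

$$x\ge0,\qquad Mx+q+h\ge0,\qquad x_j=0\ \ (j\notin J),\qquad (Mx+q+h)_j=0\ \ (j\in J).$$

With $J_i=\{j\mid p^i_j>0\}$ we have $p^i\in X_{J_i}(h^i)$. Discard finitely many indices, so that each remaining $J_i$ occurs infinitely often.

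The set of $h$ for which $X_J(h)$ is nonempty is a projection of a polyhedron, and is therefore closed. Since $h^i\to0$, each $X_{J_i}(0)$ is nonempty. Hoffman's bound gives points $\bar p^i\in X_{J_i}(0)$ with $\|p^i-\bar p^i\|\le c_2\|r^i\|$.

For $x,x'\in X_J(0)$ we have

$$f(x')-f(x)=\tfrac12\big((Mx+q)+(Mx'+q)\big)^T(x'-x)=0.$$

Thus $f$ has a single value $f_J$ on $X_J(0)$. Also $(M\bar p^i+q)^T(p^i-\bar p^i)=0$, whence

$$f(p^i)-f_{J_i}=\tfrac12(p^i-\bar p^i)^TM(p^i-\bar p^i).$$

Consequently $|V_i-f_{J_i}|\le c_3\|r^i\|^2$. Passing to the limit along the indices with a given $J_i$ shows that $f_{J_i}=\bar V$. By (9),

$$0\le V_i-\bar V\le c_4(V_{i-1}-V_i),\qquad\text{so}\qquad V_i-\bar V\le\frac{c_4}{1+c_4}(V_{i-1}-\bar V).$$

A second use of (9) shows that $\|r^i\|$ is bounded by a geometric sequence with ratio less than one. Since $x^{i+1}-x^i=\lambda r^i$, the iterates converge linearly to some $\bar x$. Finally $p^i\to\bar x$ and $w^i\to M\bar x+q$, so $\bar x$ solves (1) by (8). □

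**Corollary 1** *If $f$ is bounded below on the nonnegative orthant, then Algorithm 1 converges linearly to a solution of (1) from every $x^0$. This is so if the symmetric matrix $M$ is strictly copositive, or if it is copositive plus and $M\hat x+q\ge0$ for some $\hat x\in R^n$.*

**Proof** Since $p^i\ge0$, alternative (b) is excluded. For the second assertion, Eaves' theorem lets us consider a single half-line with direction $0\ne v\ge0$. If $v^TMv>0$, then $f$ is bounded below on it. Otherwise we are in the copositive plus case and $Mv=0$. Then $f$ is affine on the half-line, with slope $q^Tv=(M\hat x+q)^Tv\ge0$. □

**Corollary 2** *Let $M$ be symmetric and let (4) hold. Let $\nu\ge0$ be such that $M+2\nu I$ is positive semidefinite, and let $\|C^i-\nu I\|\le\beta$ for all $i$. Then Theorem 1 and Corollary 1 apply to (2) whenever*

$$1\le\lambda<1+\frac{\gamma}{\beta+\nu}.$$

**Proof** Condition (6) holds with $H=I$, $N=\nu I$, and $\gamma-a\nu$ in place of $\gamma$. □

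**Remark 3** The matrices $C^i$ depend on $\lambda$ and $\omega$ only through $\lambda\omega$. If this product is held fixed, every choice of matrices permitted in [11] therefore tolerates some $\lambda>1$. For positive semidefinite $M$ we may take $\nu=0$, which gives (5).

We next show that the bound in (5) cannot be raised. The case $\gamma=\beta$, where the bound is 2, is settled by Theorem 3 below with $n=1$.

**Theorem 2** *Let $0<\gamma<\beta$, $\omega>0$ and $1+\gamma/\beta<\lambda<2$. For some $n$ there exist a symmetric positive definite $M$, a vector $q$, a point $x^0\ge0$, and matrices $E^i=I$ and $K^i$ (not required to be triangular) with the following properties. Condition (4) holds and $\|C^i\|\le\beta$ for all $i$. The sequence $\{x^i\}$ is uniquely determined by (2), and $x^1,x^2,\dots$ is periodic and nonconstant. In particular, some accumulation point does not solve (1).*

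We shall prescribe the iterates first and choose the matrices afterwards. Call a pair of vectors $(d,v)$ *admissible* if

$$d^Tv>\gamma\|d\|^2,\qquad \|v\|<\beta\|d\|.$$

This is an open condition, and it implies $d\neq0$.

**Lemma 3** *If $(d,v)$ is admissible, there is a matrix $C$ with $Cd=v$, $\|C\|\le\beta$, and $y^TCy\ge\gamma\|y\|^2$ for all $y$.*

**Proof** Write $v=td+v'$ with $d^Tv'=0$, so that $t>\gamma$. Put

$$C=tI+\frac{v'd^T-d\,v'^T}{\|d\|^2}.$$

Then $Cd=v$. The second term is skew-symmetric and has norm $\|v'\|/\|d\|$. Hence $y^TCy=t\|y\|^2$ and $\|C\|=\|v\|/\|d\|$. □

**Lemma 4** *Let $\gamma/\beta<a<1$. For some odd $m$ there are $m$-periodic sequences $b^i,y^i,u^i$ in $R^m$ such that for all $i$ and $j$:*

*(a) $y^{i+1}+ay^i=\lambda b^i$;*

*(b) $e^Tu^i=0$ and $u^1+\dots+u^m=0$;*

*(c) $(u^i)^T(b^j-b^i)\ge0$;*

*(d) $(y^{i+1}-y^i,u^i)$ is admissible.*

**Proof** Let $m\ge3$ be odd, and let $e^i$ be the $i$th unit vector of $R^m$, with $i$ read modulo $m$. Choose $b^i$ with $b^i-b^{i-1}=e^i-e/m$. This sequence has period $m$. For $\kappa>0$ define

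$$y^i=\lambda\sum_{k=0}^\infty(-a)^kb^{i-1-k},\qquad u^i=\kappa\sum_{k=1}^{m-1}\big((-a)^k+\mu\big)e^{i-k},\qquad \mu=\frac{a(1-a^{m-1})}{(1+a)(m-1)}.$$

Part (a) is immediate. The choice of $\mu$ gives $e^Tu^i=0$. The $u^i$ are the cyclic shifts of one vector, so (b) follows. For $0\le t\le m-1$,

$$(u^i)^T(b^i-b^{i-1-t})=\kappa\sum_{k=1}^t\big((-a)^k+\mu\big)\le\frac{\kappa a}{1+a}\Big(\frac t{m-1}(1-a^{m-1})-(1-a^t)\Big)\le0,$$

because $1-a^t$ is concave in $t$ and vanishes at $t=0$. This proves (c).

For (d), note that

$$y^{i+1}-y^i=\lambda\sum_{k=0}^\infty(-a)^k(e^{i-k}-e/m).$$

The pairs in (d) therefore differ only by cyclic shifts. List the coordinates in the order $i,i-1,\dots$. Up to errors of norm $O(m^{-1/2})$, the vectors $(y^{i+1}-y^i)/\lambda$ and $u^i/\kappa$ are

$$(1,-a,a^2,\dots,a^{m-1})\qquad\text{and}\qquad(0,-a,a^2,\dots,a^{m-1}).$$

The cosine of the angle between them thus tends to $a$ as $m\to\infty$. Fix $m$ for which this cosine exceeds $\gamma/\beta$. Then choose $\kappa$ so that $\|u^i\|/\|y^{i+1}-y^i\|$ is less than $\beta$ and sufficiently close to it. □

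**Proof of Theorem 2** Take the sequences of Lemma 4. Let $W$ be the matrix with rows $(u^k)^T$, and let $h_k=(u^k)^Tb^k$, for $k=1,\dots,m$. Then $We=W^Te=0$ and $W^Te^i=u^i$. The vector $Wb^i-h$ is nonnegative, and its $i$th component is zero.

Put $g^i=\sum_{k=0}^{m-1}(-1)^ke^{i+k}$. Since $m$ is odd, $g^i+g^{i+1}=2e^i$ and $e^Tg^i=1$. Fix $c\ge1$ with $y^i+ce\ge0$ for all $i$. Let $n=3m$, and for $0<\varepsilon<\min\{1,\gamma+\beta\}$ define

$$x^i=\begin{pmatrix}\varepsilon(Wy^i-h)\\ y^i+ce\\ ce-\varepsilon g^i\end{pmatrix},\qquad w^i=\begin{pmatrix}e^i/\varepsilon\\0\\0\end{pmatrix},\qquad \xi=\begin{pmatrix}\varepsilon^2e\\0\\e\end{pmatrix},$$

$$A=\begin{pmatrix}\varepsilon^{-1}I&-W&-\varepsilon I\end{pmatrix},\qquad M=\varepsilon^{-2}A^TA+\varepsilon I+(\gamma+\beta-\varepsilon)\frac{\xi\xi^T}{\|\xi\|^2}.$$

The matrix $M$ is positive definite. Since $A\xi=0$, we have $M\xi=(\gamma+\beta)\xi$. The first block of $p^i=(x^{i+1}+ax^i)/\lambda$ is $\varepsilon(Wb^i-h)$, and its other two blocks are nonnegative. Hence $p^i$ and $w^i$ satisfy (8).

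It remains to arrange the second equation of (7). With $d^i=x^{i+1}-x^i$ and $\bar x^i=(x^i+x^{i+1})/2$, that equation reads

$$C^id^i=v^i,\qquad\text{where}\quad v^i=w^i-M\bar x^i-q. \tag{10}$$

Now $A\bar x^i=\varepsilon^2e^i-h-\varepsilon ce$, and $\xi^T\bar x^i$ is independent of $i$. We can therefore choose $q$ so that $M\bar x^i+q=A^Te^i+\varepsilon\bar x^i$ for all $i$. As $\varepsilon\to0$,

$$v^i=(0,u^i,\varepsilon e^i)-\varepsilon\bar x^i\to(0,u^i,0),\qquad d^i\to(0,y^{i+1}-y^i,0).$$

Fix $\varepsilon$ so small that all $m$ pairs $(d^i,v^i)$ are admissible.

To obtain a nonnegative starting point, keep $x^i$ and $w^i$ for $i\ge1$, but replace $x^0$ by $x^1+t\xi$ and $w^0$ by $0$. For large $t$, both $x^0$ and $p^0=x^1+(at/\lambda)\xi$ are nonnegative. The new pair is

$$d^0=-t\xi,\qquad v^0=\tfrac12(\gamma+\beta)d^0-Mx^1-q,$$

which is admissible for large $t$.

Lemma 3 now supplies matrices $C^i$ satisfying (4), (10) and $\|C^i\|\le\beta$. Set $E^i=I$ and $K^i=C^i+\frac12M-(\lambda\omega)^{-1}I$. By Lemma 1, $\{x^i\}$ satisfies (2) and is the only sequence starting at $x^0$ that does so. It has at least two accumulation points, whereas (1) has only one solution. □

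**Remark 4** Equality in (5) cannot be admitted in general. Let $n=3$, $M=ee^T$, $q=0$ and $\lambda=3/2$. Let $Z$ be the shift $Z(x_1,x_2,x_3)=(x_2,x_3,x_1)$, and take $C^i=\frac23ee^T-Z^T$. Then $\gamma=1/2$ and $\beta=1$. The periodic sequence $x^i=Z^i(4,-2,1)$ satisfies (7) and (8), with $p^i=Z^i(0,0,3)$ and $w^i=Z^i(0,9,0)$.

## 3. SPECIFIC ALGORITHMS

In this section $E$ is a fixed positive diagonal matrix. We write $M=L+D+L^T$, with $D$ diagonal and $L$ strictly lower triangular. The choice $K^i=0$ gives

**Algorithm 2** (Overrelaxed projected Jacobi) For $\lambda\ge1$ and $\omega>0$, let

$$x^{i+1}=\lambda\big(x^i-\omega E(Mx^i+q)\big)_++(1-\lambda)x^i.$$

**Theorem 3** *Let $M$ be any symmetric matrix. If*

$$\lambda<2\qquad\text{and}\qquad 2(\lambda\omega E)^{-1}-M\ \text{ is positive definite}, \tag{11}$$

*then Theorem 1 and Corollary 1 apply to Algorithm 2 for all $q$ and $x^0$. If (11) fails, there are $q$ and $x^0\ge0$ for which neither alternative of Theorem 1 holds.*

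**Proof** Put $B=(\lambda\omega E)^{-1}$ and $C=B-\frac12M$. Under (11) take $H=N=C$. Then $M+2N=2B$ is positive definite, and (6) holds with $\gamma=1-a$ and $\beta=0$.

Suppose that (11) fails, and let $\eta\in\{-1,0,1\}$ be the sign of $2-\lambda$.

*Case 1: $\eta C$ is not positive definite.* Let $k$ be the order of its first leading principal submatrix that is not positive definite. Define $d$ by

$$(Cd)_j=0\ \ (j<k),\qquad d_k=-1,\qquad d_j=0\ \ (j>k).$$

The last pivot of that submatrix equals $\eta\,d^TCd$ and is nonpositive. Hence $\eta(Cd)_k\ge0$. Define $x\ge0$ by

$$x_j=|d_j|\ \ (j<k),\qquad x_k=\max\{1/\lambda,\,1-1/\lambda\},\qquad x_j=0\ \ (j>k).$$

Choose $q$ so that $Mx+q+Bd=2(Cd)_+$. For the two steps $x\to x+d$ and $x+d\to x$, the vectors in (7) are respectively

$$p=x+d/\lambda,\quad w=2(Cd)_+\qquad\text{and}\qquad p'=x+(1-1/\lambda)d,\quad w'=2(-Cd)_+.$$

All four are nonnegative. For $j<k$ we have $w_j=w'_j=0$, and for $j>k$ we have $p_j=p'_j=0$. In component $k$ we have $p_k=w'_k=0$ if $\lambda<2$, $p_k=p'_k=0$ if $\lambda=2$, and $w_k=p'_k=0$ if $\lambda>2$. By Lemma 1, the iterates from $x$ form a cycle of length two.

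*Case 2: $\eta C$ is positive definite.* Since (11) fails, $\lambda>2$ and $C$ is negative definite. Then $M=2B-2C$ and $M-B$ are positive definite, so alternative (b) is impossible. Take $q=x^0=e$. The only solution of (1) is $0$.

Near $0$ the iteration is $x^{i+1}=-ax^i$, with $a>1$. Convergence to $0$ would therefore require a step from some $x\ne0$ to $0$. For that step, (7) gives $p=(a/\lambda)x$ and $w=(M-B)x+e$. Thus $x\ge0$ and $p^Tw>0$, contrary to (8). □

**Remark 5** For $E=I$ and nonzero positive semidefinite $M$, condition (11) is $\lambda<\min\{2,\,2/(\omega\|M\|)\}$. For problem (1) this strictly enlarges the ranges in [2] whenever $1<\omega\|M\|<2$. At $\omega\|M\|=6/5$, for example, the bound on $\lambda$ rises from $7/5$ to $5/3$. The results of [2] also cover general convex constraints and variable $\lambda$, which we do not treat.

The triangular choices of $K^i$ give

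**Algorithm 3** (Overrelaxed projected SOR and symmetric SOR) Use (2) with $\lambda\ge1$, $E^i=E$, and each $K^i$ equal to $L$ or $L^T$. The diagonal matrix $G=(\lambda\omega E)^{-1}-\frac12D$ is required to be positive definite.

The choice $K^i=L$ gives SOR, and alternation gives symmetric SOR. The requirement on $G$ is exactly (4).

**Theorem 4** *Let $M$ be symmetric, and let $\nu\ge0$ be such that $M+2\nu G$ is positive semidefinite. Put $\sigma=\frac12\|G^{-1/2}(L-L^T)G^{-1/2}\|$. Theorem 1 and Corollary 1 apply to Algorithm 3 if*

$$(\lambda-1)\Big(\nu+\sqrt{(1-\nu)^2+\sigma^2}\Big)<1.$$

**Proof** Here $C^i=G\pm\frac12(L-L^T)$. Take $H=G$ and $N=\nu G$. The matrix $G^{-1/2}(C^i-N)G^{-1/2}$ is the sum of $(1-\nu)I$ and a skew-symmetric matrix of norm $\sigma$. Hence (6) holds with $\gamma=1-a\nu$ and $\beta=\sqrt{(1-\nu)^2+\sigma^2}$. □

In contrast with the Jacobi method, SOR admits no $\lambda>1$ that works in all dimensions.

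**Theorem 5** *Let $1<\lambda<2$ and $\delta=\frac1{\lambda\omega}-\frac12>0$. Consider Algorithm 3 with $E=D^{-1}$, for matrices with positive diagonal.*

*(a) If $M$ is symmetric positive semidefinite, (1) is solvable, and*

$$\lambda-1<\frac{2\delta}{\sqrt{4\delta^2+(n-1)^2}},$$

*then the iterates converge linearly to a solution from every $x^0$.*

*(b) If $n\ge6$ is a multiple of 3 and $\lambda-1\ge10\delta/(n-2)$, then there are a symmetric positive definite $M$ of order $n$ with unit diagonal, a vector $q$ and a point $x^0\ge0$ for which the iterates with $K^i=L$ do not converge.*

**Proof** (a) We have $G=\delta D$. The skew-symmetric matrix $D^{-1/2}(L-L^T)D^{-1/2}$ has entries of modulus at most one, so its norm is at most $n-1$. Hence $\sigma\le(n-1)/(2\delta)$, and Theorem 4 applies with $\nu=0$. Any solution of (1) minimizes the convex function $f$ on the orthant, so Corollary 1 gives the result.

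(b) Put $\tau=\lambda\omega\in(0,2)$ and $k=n-2$, so that $k\ge4$ and $k\equiv1\pmod 3$. We first construct a cycle in $R^k$, and then add two coordinates to reach it from a nonnegative point.

Let $\iota=\sqrt{-1}$, $\theta=2\pi/3$, $\zeta=\exp(\iota\theta)$ and $\varphi=\theta+4\pi/(3k)$. Then $\theta<\varphi\le\pi$, and $k\varphi$ is a multiple of $2\pi$. For $0\le\varepsilon<1$ let

$$M=(1-\varepsilon)\big(\cos((j-l)\varphi)\big)_{j,l=0}^{k-1}+\varepsilon I,\qquad B=\tau^{-1}I+L.$$

The cosine matrix is a Gram matrix. Thus $M$ is a circulant with unit diagonal, and it is positive definite when $\varepsilon>0$. Let $\chi=(1,\zeta,\dots,\zeta^{k-1})^T$. Since $\zeta^k=\zeta$,

$$\big(M+(\zeta-1)B\big)\chi=\mu\chi,\qquad \mu=\sum_{l=0}^{k-1}M_{0l}\zeta^l+\frac{\zeta-1}\tau. \tag{12}$$

At $\varepsilon=0$, summing two geometric series gives

$$\mu=(\zeta-1)(\delta+\iota s),\qquad s=\frac{\sin\theta}{2(\cos\theta-\cos\varphi)}\ge\frac1{2(\varphi-\theta)}=\frac{3k}{8\pi}.$$

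We have $\arg(\zeta-1)=5\pi/6$ and $\arg(\zeta+a)=2\pi/3-\psi$, where $0<\psi<\pi/3$ and $\tan\psi=\sqrt3\,a/(2-a)$. By hypothesis,

$$\frac\delta s\le\frac{4\pi}{15}a<\frac{\sqrt3}2a<\tan\psi.$$

The number $\rho=\lambda\mu/(\zeta+a)$ therefore satisfies

$$\arg\rho=\frac{2\pi}3+\psi-\arctan\frac\delta s\in\Big(\frac{2\pi}3,\pi\Big).$$

Fix $\varepsilon>0$ so small that $\rho$ remains nonzero with argument in this interval. Define

$$c=-\operatorname{Re}(1/\rho),\qquad x^i=\operatorname{Re}(\zeta^i\chi/\mu)+ce,\qquad q=\tfrac12e-cMe.$$

By (7) and (12),

$$w^i_j=\operatorname{Re}\zeta^{i+j}+\tfrac12,\qquad p^i_j=\operatorname{Re}(\zeta^{i+j}/\rho)-\operatorname{Re}(1/\rho).$$

If $3$ divides $i+j$, then $p^i_j=0$ and $w^i_j=3/2$. Otherwise $w^i_j=0$, and $p^i_j\ge0$ because $1/\rho$ lies within an angle $\pi/3$ of the negative real axis. By Lemma 1, $\{x^i\}$ is an SOR sequence. It is nonconstant and has period three.

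Now choose $\hat x\ge0$ with $x^1+a\hat x\ge0$, and put $g=-\big(M\hat x+q+B(x^1-\hat x)\big)$. Fix $t>0$ so large that

$$\tilde M=\begin{pmatrix}M&g/t&0\\ g^T/t&1&-\frac12\\0&-\frac12&1\end{pmatrix}$$

is positive definite. For $S>0$ let $z_i=S\big(1+(1-\tau)^i\big)\ge0$, and put

$$\tilde q=(q,\,q',\,-S),\qquad \tilde x^0=(\hat x,\,t,\,z_0),\qquad \tilde x^i=(x^i,\,0,\,z_i)\quad(i\ge1),$$

where the scalar $q'$ is chosen below. We verify (8) for this enlarged problem.

All the vectors $\tilde p^i$ are nonnegative. The first block of $\tilde w^0$ vanishes by the choice of $g$. For $i\ge1$, the first blocks of $\tilde p^i$ and $\tilde w^i$ are those of the cycle. The last component of $\tilde w^i$ is $z_i-S+(z_{i+1}-z_i)/\tau=0$.

Choose $q'$ so that the middle component of $\tilde w^0$ is zero. For $i\ge1$ the middle component of $\tilde p^i$ is zero, and that of $\tilde w^i$ is

$$\frac S2\big(1-(1-\tau)^i\big)+\frac{g^T(x^{i+1}-x^1)}t-t\Big(1-\frac1\tau\Big).$$

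Since $|1-\tau|<1$, this is positive for all $i\ge1$ once $S$ is large. Thus $\{\tilde x^i\}$ is the SOR sequence from $\tilde x^0\ge0$, and it does not converge. □

**Remark 6** Adjoining an identity block extends (b) to all larger orders. For fixed $\lambda\omega$, parts (a) and (b) therefore locate the worst-case threshold for $\lambda-1$ asymptotically between $2\delta/n$ and $10\delta/n$. We have not determined the exact constant for SOR.
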